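# The Complexity of Second-Order Optimality Conditions for Singular Controls in a Discrete Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a discrete optimal control problem with free right endpoint in which the control acts, possibly nonsmoothly, through finitely many nonnegative weights. The second-order condition of Mingaleeva and Shvartsman is strengthened to a necessary condition whose strict form is sufficient. For state dimension $n=1$, this condition can be checked in polynomial time. For $n=2$, deciding optimality is coNP-complete, even for linear-quadratic problems with scalar control. Now let $n\ge2$ be fixed, let at most one weight be singular at each step, and let the normalized minimum $\mu$ of the second variation be nonzero. Then, for every $\alpha>0$, optimality can be decided in $|\mu|^{-(n-1)/2-\alpha}$ arithmetic operations times a polynomial in the horizon. Under the strong exponential time hypothesis, the exponent $(n-1)/2$ cannot be lowered. On long horizons, the same exponent gives an unconditional lower bound for the memory of any deterministic backward recursion that decides optimality.

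## 1. INTRODUCTION AND STATEMENT OF THE PROBLEM

Optimality conditions are useful to the extent that they can be checked. In discrete time, the classical ones are checked by a backward recursion for one vector or one matrix. We ask what must replace such a recursion when the control is singular and can be varied in one direction only.

Consider the problem

$$
\begin{gathered}
\varphi(x(N+1))+\sum_{t=0}^N g(t,x(t),u(t))\to\min,\\
x(t+1)=f(t,x(t),u(t)),\quad u(t)\in U(t),\quad t=0,\dots,N,\qquad x(0)=x_0\in\mathbb R^n .
\end{gathered}\tag{1}
$$

As in [1], an admissible process $(\bar x,\bar u)$ is *optimal* if it is a local minimizer. The following assumption is in force throughout.

**Assumption A.** One has

$$
f=f_0(t,x)+\sum_{i=1}^m\omega_i(t,u)f_i(t,x),\qquad g=g_0(t,x)+\sum_{i=1}^m\omega_i(t,u)g_i(t,x),
$$

where $f_i$, $g_i$, and $\varphi$ are of class $C^2$ in $x$. The mapping $\omega(t,\cdot):U(t)\to\mathbb R^m_+$ vanishes and is continuous at $\bar u(t)$. It takes neighborhoods of $\bar u(t)$ onto neighborhoods of zero in $\mathbb R_+^m$.

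No differentiability in $u$ is required; for example, one may take $\omega=|u|$. This structure also arises from any problem that is $C^2$ in $x$ and has convex sets $(f,g)(t,x,U(t))$ for all $x$, by mixing $\bar u(t)$ with finitely many other controls.

For two-sided variations, the second-order theory is well developed (see [2, 3]), and positivity of the second variation is decided by a Riccati equation. For singular controls, tests based on a linear matrix equation and on packets of needle variations go back to Gabasov and Kirillova (see [4]). Mingaleeva and Shvartsman [1] gave such a test for a variation at a single step, without differentiability in $u$.

Varying all steps at once leads to the question of whether a quadratic form is nonnegative on an orthant. For general forms this question is coNP-complete [5], even with only two negative eigenvalues [6]. It is easy for tridiagonal matrices [7], and it can be answered with tolerance $\varepsilon$ in $N^{O(1/\varepsilon)}$ operations [8]. The forms generated by (1) are special, because the past and the future interact through only $n$ numbers. We find the dimension at which they become hard. With one singular weight per step, we also find the exponent governing the cost of the test in each dimension.

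Set $H=p^Tf-g$ and $A_t=f_x(t,\bar x(t),\bar u(t))$. Define

$$
\begin{aligned}
p(t)&=H_x(t), & p(N+1)&=-\varphi_x(\bar x(N+1)),\\
\Psi(t)&=A_t^T\Psi(t+1)A_t-H_{xx}(t),\quad & \Psi(N+1)&=\varphi_{xx}(\bar x(N+1)),
\end{aligned}\tag{2}
$$

where the derivatives of $H$ are taken at $(t,\bar x(t),\bar u(t),p(t+1))$. (In [1], the term $H_{xx}$ is printed with a plus sign. This convention for $p$ requires a minus sign.)

Let $H_i(t,x)=p(t+1)^Tf_i(t,x)-g_i(t,x)$. The maximum condition reads

$$
H_i(t,\bar x(t))\le0,\qquad i=1,\dots,m,\quad t=0,\dots,N. \tag{3}
$$

An index $i$ is *singular at step $t$* if equality holds in (3). Let $B_t$ and $C_t$ be the matrices whose columns, one for each singular index, are

$$
f_i(t,\bar x(t))\quad\text{and}\quad A_t^T\Psi(t+1)f_i(t,\bar x(t))-\nabla_xH_i(t,\bar x(t)),
$$

respectively. Put $D_t=B_t^T\Psi(t+1)B_t$. The *second variation* is the form

$$
Q(w)=\sum_{t=0}^N\bigl(w_t^TD_tw_t+2\xi_t^TC_tw_t\bigr),\qquad \xi_{t+1}=A_t\xi_t+B_tw_t,\quad \xi_0=0, \tag{4}
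$$

considered for $w=(w_0,\dots,w_N)\ge0$.

In this notation, the test in [1] is $\Psi(t+1)[B_tv]^2\ge0$ for $v\ge0$, where $\Psi[y]^2=y^T\Psi y$. To strengthen it, define convex sets $Z_t\subset\mathbb R^n$ by $Z_{N+1}=\{0\}$ and

$$
Z_t=\operatorname{conv}\bigl\{\theta A_t^Tz-C_tv:\ z\in Z_{t+1},\ \theta\ge0,\ v\ge0,\ \theta^2-2\theta z^TB_tv+v^TD_tv\le1\bigr\}. \tag{5}
$$

Let $\sigma_t(\xi)=\sup_{z\in Z_t}z^T\xi\in[0,\infty]$ be their support functions.

**Theorem 1.** *If $(\bar x,\bar u)$ is optimal, then (3) holds and*

$$
\Psi(t+1)[B_tv]^2\ \ge\ \sigma_{t+1}(B_tv)^2\qquad\text{for all }v\ge0,\quad t=0,\dots,N. \tag{6}
$$

*Conversely, if (3) holds and (6) is strict for all $t$ and all nonzero $v\ge0$, then $(\bar x,\bar u)$ is optimal.*

**Example 1.** Consider the problem

$$
x(2)^2-6x(1)|u(1)|\to\min,\qquad x(t+1)=x(t)+|u(t)|,\quad x(0)=0,\quad u(t)\in\mathbb R .
$$

For $\bar u=0$, both steps are singular and $\Psi\equiv2$, so the test in [1] holds strictly. However, $C_1=-4$ and $Z_1=[0,2\sqrt2]$. Condition (6) at $t=0$ becomes $2\ge8$, so $\bar u$ is not optimal.

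Theorem 1 is a short application of dynamic programming. The remaining theorems concern the cost of checking (6), or any condition equivalent to it. By a *linear-quadratic problem* we mean problem (1) with $f=A_tx+b_t|u|$, $U(t)=\mathbb R$, $x_0=0$, and $\bar u=0$, where $\varphi$ and $g_0$ are quadratic forms in $x$ and $g_1$ is linear in $x$.

**Theorem 2.** *Let the matrices $A_t$, $B_t$, $C_t$, and $\Psi(t)$ be rational.*

(a) *If $n=1$, then condition (6) and its strict form can be checked in polynomial time.*

(b) *If $n=2$, then deciding whether $\bar u=0$ is optimal in a linear-quadratic problem is coNP-complete. Hardness persists for problems in which $Q(w)>0$ for every nonzero $w\ge0$ with at most $N/2$ nonzero components.*

In case (a), the set $Z_t$ is an interval, and the recursion for its endpoints is a discrete analog of the pair of Riccati equations of Hu and Zhou [9].

In the Mayer form used in [1], the dimensions shift by one. Adjoining the cost as a coordinate makes the problems in (b) three-dimensional. Conversely, if $g=0$ and $p(t)\ne0$ for all $t$, then $p(t)^T\xi_t=0$ in (4), so the effective dimension is $n-1$.

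From now on, suppose that (3) holds and $Q\not\equiv0$. Let $\Delta$ be the simplex of all $w\ge0$ whose components sum to one. Define the *margin*

$$
\mu=\frac{\min_{w\in\Delta}Q(w)}{\max_{i,j}|Q_{ij}|},
$$

where $Q_{ij}$ are the entries of the symmetric matrix of $Q$. The process is optimal if $\mu>0$ and is not optimal if $\mu<0$. We speak of the *scalar case* if each step has at most one singular index.

Operations are counted as arithmetic operations, square roots, and comparisons of real numbers. The *strong exponential time hypothesis* (SETH) states that for each $\gamma<1$ there is a $q$ such that satisfiability of $q$-CNF formulas in $j$ variables cannot be decided in time $O(2^{\gamma j})$. It is understood in the machine model in which the algorithm runs; our reduction uses only short rational numbers.

Our principal result is the following.

**Theorem 3.** *Fix $n\ge2$ and consider the scalar case.*

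(a) *For every $\alpha>0$, there is an algorithm that takes the coefficients in (4) and, whenever $\mu\neq0$, finds the sign of $\mu$ in at most*

$$
\operatorname{poly}(N)\,|\mu|^{-(n-1)/2-\alpha}
$$

*operations. The polynomial depends only on $n$ and $\alpha$. If $\mu<0$, the algorithm also returns $w\ge0$ with $Q(w)<0$.*

(b) *Under SETH, no algorithm finds the sign of $\mu$ in $\operatorname{poly}(N)\,|\mu|^{-\beta}$ operations with $0\le\beta<(n-1)/2$, even for linear-quadratic problems.*

A step with several singular indices can be split into scalar steps in dimension $2n$, by storing $\xi_t$ together with a partial sum of $B_tw_t$. Hence (a) holds for any number of singular indices, with exponent $n-\frac12+\alpha$ and a polynomial in $N$ and $m$. We do not determine the best exponent in that case.

The lower bound has an unconditional counterpart. A *backward sweep* is a deterministic procedure that reads $\varphi$ and then the data of steps $N,N-1,\dots,0$, once each. Its computing time is unrestricted. The recursions (2) and the Riccati equation are of this kind.

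**Theorem 4.** *For each $n\ge2$ there is a $c>0$ with the following property. For every $\varepsilon\in(0,1/20]$ there is a horizon $N\ge c\,\varepsilon^{-(n-1)/2}$ on which any backward sweep that decides optimality in all linear-quadratic problems with $|\mu|\ge\varepsilon$ needs at least $N$ bits of memory.*

The exponent $(n-1)/2$ is familiar from the approximation of convex bodies by polytopes [10, 11]. Our rule for discarding variations adapts the nearest-point construction used there. Pruning of this kind and bounds on the size of the representation also occur in max-plus methods [12]. The main task in Theorem 3(a) is to perform a step of the nonconvex recursion in time almost linear in that size. The hardness proofs start from the subset sum problem, as in [5], but use a single state variable both to fix the scale and to make all binary choices.

## 2. PROOF OF THE MAIN RESULTS

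A *tail at time $t$* is a sequence $w_t,\dots,w_N\ge0$. Start the recursion in (4) from an arbitrary state $\xi_t=\xi$. The sum of the terms of $Q$ numbered $t,\dots,N$ then has the form $r-2a^T\xi$. We call $\pi=(a,r)$ the *pair* of the tail. Three facts will be used repeatedly.

- The number $r$ is the value of $Q$ on the tail preceded by zeros.
- Multiplying the tail by $\theta\ge0$ gives the *multiple* $\theta\circ\pi=(\theta a,\theta^2r)$.
- Placing $w_t=v$ before a tail at time $t+1$ gives the pair

$$
E_v(a,r)=\bigl(A_t^Ta-C_tv,\ \ r-2a^TB_tv+v^TD_tv\bigr). \tag{7}
$$

**Proof of Theorem 1.** Let $J(w)$ be the cost as a function of all the weights. By Assumption A, the process is optimal if and only if zero is a local minimizer of $J$ on the orthant. Write

$$
J=\varphi(x(N+1))+\sum_t\bigl(p(t+1)^Tx(t+1)-H\bigr)
$$

and expand, using the equation for $p$. The first derivatives of $J$ at zero are $-H_i(t,\bar x(t))$. On the singular weights, its Hessian is

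$$
\varphi_{xx}[\xi_{N+1}]^2-\sum_tH_{xx}(t)[\xi_t]^2-2\sum_{t,i}w_{ti}\nabla_xH_i(t,\bar x(t))^T\xi_t .
$$

The first term equals $\sum_t\bigl(\Psi(t+1)[\xi_{t+1}]^2-\Psi(t)[\xi_t]^2\bigr)$, so by (2) this Hessian is $Q$. The standard conditions for a minimum on an orthant now apply. Condition (3) together with $Q\ge0$ on the orthant is necessary. Condition (3) together with $Q>0$ on $\Delta$ is sufficient.

Let $F_t(\xi)=\sup(2a^T\xi-r)$, taken over the pairs of all tails at time $t$. Then $F_{N+1}=0$ and

$$
F_t(\xi)=\sup_{v\ge0}\bigl[F_{t+1}(A_t\xi+B_tv)-2\xi^TC_tv-v^TD_tv\bigr]. \tag{8}
$$

Moreover, $Q\ge0$ on the orthant if and only if $F_t(0)=0$ for all $t$.

Suppose that $F_{t+1}=\sigma_{t+1}^2$, which is true for $t=N$. By (8), condition (6) at step $t$ is then equivalent to $F_t(0)=0$. Assume that it holds. Since $\sigma_{t+1}(x)^2=\sup_{z\in Z_{t+1},\,\theta\ge0}(2\theta z^Tx-\theta^2)$, we have

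$$
F_t(\xi)=\sup_{(a,r)\in\mathcal S}(2a^T\xi-r),\qquad \mathcal S=\{E_v(\theta z,\theta^2):z\in Z_{t+1},\ \theta\ge0,\ v\ge0\}.
$$

The set $\mathcal S$ is closed under taking multiples, and $r\ge0$ on it because $F_t(0)=0$. Maximizing over the multiples of each pair gives

$$
F_t(\xi)=\bigl(\sup\{a^T\xi:(a,r)\in\mathcal S,\ r\le1\}\bigr)^2=\sigma_t(\xi)^2 .
$$

By backward induction, (6) is equivalent to $Q\ge0$ on the orthant.

Suppose that (6) is strict. If $t$ is the first step with $w_t\neq0$, then $Q(w)\ge w_t^TD_tw_t-F_{t+1}(B_tw_t)>0$. Conversely, if $Q>0$ on $\Delta$, then $Q(w)\ge c|w|^2$ on the orthant for some $c>0$. Minimizing over the tail after step $t$ shows that (6) is strict. This proves the theorem.

**Proof of Theorem 2(a).** As long as (6) holds, the function $F_t$ is determined by the two numbers $F_t(\pm1)\in[0,\infty]$. Condition (6) means that $F_{t+1}(b)\le\Psi(t+1)b^2$ for every column $b$ of $B_t$. Its strict form means that these inequalities are strict and all columns have the same sign.

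Fix $\xi=\pm1$ in (8). For a prescribed value of $B_tv$, the choice of $v$ is a linear program with one equality constraint. If this program is unbounded, which can be tested in polynomial time, then $F_t(\xi)=\infty$. Otherwise it has a solution with at most one nonzero component.

It therefore suffices to treat each column separately. Let $b,c,d$ be the corresponding entries of $B_t,C_t,D_t$. We must maximize a function of one variable with at most two quadratic pieces. The supremum is infinite, or is attained at an endpoint of a piece, or is a stationary value

$$
\frac{F(A_t^2d-2A_tbc)+c^2}{d-Fb^2},\qquad F\in\{F_{t+1}(1),F_{t+1}(-1)\}.
$$

Each finite new value is thus a fractional-linear function of one old value. Its coefficients are polynomials of bounded degree in the data of the step. The binary lengths grow additively, and the running time is polynomial.

**Proof of Theorem 3(a).** We use two known results. In both, $n$ and $\alpha>0$ are fixed.

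(F1) *Directional width queries* [13, 14]. Let $0<\eta\le1/2$. A set of $M$ points in $\mathbb R^n$ can be preprocessed in $O(M\log(1/\eta)+\eta^{-(n-1)/2-\alpha})$ operations. Afterwards, for any direction, $O(\log^2(1/\eta))$ operations produce two points of the set whose width in that direction is at least $1-\eta$ times the width of the set.

(F2) *Envelopes* [15]. The upper envelope of $M$ functions of one variable, each consisting of at most three quadratic pieces, can be constructed in $O(M^{1+\alpha})$ operations.

Steps without a singular index can be merged with their neighbors. We therefore assume that each step has exactly one, and write $b_t,c_t,d_t$ for $B_t,C_t,D_t$. Put $L=N+1$ and scale $Q$ so that $\max|Q_{ij}|=1$. The letter $C$ denotes constants depending only on $n$. We first prove the following assertion.

(∗) *Let $|Q_{ij}|\le1$ and $0<\varepsilon\le1$. In $O(L^{3n}\varepsilon^{-(n-1)/2-\alpha})$ operations, one can either find $w\ge0$ with $Q(w)<0$ or establish that $Q>-\varepsilon$ on $\Delta$.*

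*Step 1. Normalization.* Write $\xi_t=R_tw$. Let $P_t$ be an $n\times L$ matrix whose nonzero rows form an orthonormal basis of the row space of $R_t$. Let $\mathbf e_t$ be the coordinate vector of $w_t$. The rows of $P_{t+1}$ lie in the span of $\mathbf e_t$ and the rows of $P_t$, and $P_t\mathbf e_t=0$. Hence we may take $P_tw$ as the new state, with coefficients

$$
P_{t+1}P_t^T,\qquad P_{t+1}\mathbf e_t,\qquad P_tR_t^Tc_t
$$

in place of $A_t,b_t,c_t$. The nonzero entries of $R_t^Tc_t$ are entries of the matrix of $Q$. After dividing $Q$ by $L$, we thus have

$$
\|A_t\|,\ |b_t|,\ |c_t|,\ |d_t|\le1 .
$$

It remains to find a negative value of $Q$, assuming that $Q(w^*)\le-\varepsilon/L$ for some $w^*\in\Delta$. The states $\xi_t^*$ generated by $w^*$ satisfy $|\xi_t^*|\le1$.

*Step 2. The selection rule.* For $\pi=(a,r)$ and $y\in\mathbb R^n$, set

$$
S(\pi,y)=2a^Ty-|a|^2-r .
$$

For every $\xi$,

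$$
r-2a^T\xi=|y-\xi|^2-|y-\xi-a|^2-S(\pi,y). \tag{9}
$$

The algorithm constructs finite lists $\mathcal L_t$ of pairs of tails, beginning with $\mathcal L_L=\{(0,0)\}$. It stops as soon as a listed pair has $r<0$, and recovers the corresponding tail by back references.

Put $K=2L$ and let $0<h\le1/2$. Suppose that $\mathcal L_{t+1}$ has been constructed and $r\ge0$ on it. Call a multiple $(a,r)$ of one of its pairs *eligible* if $|a|\le2K$.

We shall construct a finite set $Y\subset\mathbb R^n$ and a list $\mathcal L_t=\{\pi_y:y\in Y\}$ of pairs of tails at time $t$ with two properties.

(i) For every $y^*$ with $|y^*|\le K$, there are $\lambda\in[1,2]$ and $y\in Y$ such that $|y|\le\lambda|y^*|$ and $|y-\lambda y^*|^2\le nh^2$.

(ii) For every $y\in Y$, every $v\in[0,2]$, and every eligible $\pi$,

$$
S(\pi_y,y)\ge S(E_v\pi,y)-CK^2h^2 .
$$

*Step 3. The set $Y$.* We omit the index $t$. By (7),

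$$
S(E_v(a,r),y)=2a^T(Ay+v\tilde b)-\tilde r-2v\,c^Ty-\tilde d\,v^2, \tag{10}
$$

where

$$
\tilde b=b+Ac,\qquad \tilde r=r+|A^Ta|^2,\qquad \tilde d=d+|c|^2 .
$$

Choose unit vectors $e,e'$ such that $Ae'$ and $\tilde b$ are both multiples of $e$. If $A$ is singular, take $e'$ in its kernel. Otherwise, take $e'$ along $A^{-1}\tilde b$, or arbitrarily if $\tilde b=0$.

Use orthonormal coordinates with first axis along $e'$, and write $y=se'+y'$ with $y'\perp e'$. Let $Y$ consist of all points of $h\mathbb Z^n$ such that

$$
|y|\le2K,\qquad |y'|_\infty\in\{0,h,2h,4h,\dots\}.
$$

This set lies on $O((K/h)^{n-2}\log(K/h))$ lines parallel to $e'$, with $O(K/h)$ points on each.

To verify (i), let $y^*=s^*e'+y''$ with $y''\perp e'$. If $|y''|_\infty<h$, take $\lambda=1$. Otherwise, choose $\lambda\in[1,2)$ so that $\lambda|y''|_\infty/h$ is a power of two. In both cases, round the coordinates of $\lambda y^*$ toward zero to multiples of $h$.

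*Step 4. Queries.* Put $\hat r=\tilde r+(e^Ta)^2$. Given $x$ with $|x|\le9K$, we need a multiple of a listed pair for which $2a^Tx-\hat r$ is at least its maximum over eligible pairs, less $CK^2h^2$.

The zero pair gives the value zero, so pairs with $a=0$ can be discarded. Scale the others to $|a|=1$ and sort them into groups as follows.

- Pairs with $\hat r>h^{-2}$ are discarded, since none of their multiples gives more than $|x|^2h^2$.
- Pairs with $\hat r<h^2$ form one group.
- Each remaining pair is rescaled by a factor in $[1,2)$ so that $\hat r$ becomes a power of four. These pairs are grouped by the value of $\hat r$.

There are $O(\log(1/h))$ groups. Within each group, $1\le|a|\le2$ and the values of $\hat r$ differ by at most $h^2$.

Preprocess the vectors $a$ in each group by (F1), with $\eta=h^2$. For a query $x$, the better of the two returned points maximizes $a^Tx$ over the group up to $4h^2|x|$. Take its best multiple with factor $\theta\in[0,2K]$. Every eligible multiple in the group has factor at most $2K$, so the loss is at most $16Kh^2|x|+4K^2h^2$. The best of these candidates and the zero pair is the required answer.

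*Step 5. Processing one line.* Fix a line $y=se'+y'$ from Step 3. Make the queries

$$
x=Ay'+\tau e,\qquad \tau\in h\mathbb Z,\quad|\tau|\le7K,
$$

and let $\mathcal M$ be the set of the $O(K/h)$ answers.

Take a point $y\in Y$ on this line, a number $v\in[0,2]$, and an eligible pair $\pi$. By the choice of $e$ and $e'$,

$$
Ay+v\tilde b=Ay'+\tau_0e,\qquad|\tau_0|\le2K+4 .
$$

For every pair $(a,r)$ and every $\tau$,

$$
2a^T(Ay'+\tau_0e)-\tilde r=\bigl[2a^T(Ay'+\tau e)-\hat r\bigr]-(\tau-\tau_0)^2+(\tau-\tau_0-e^Ta)^2. \tag{11}
$$

Choose a grid value $\tau$ for which the last square is at most $h^2$ for the pair $\pi$. It satisfies $|\tau|\le4K+5\le7K$. Let $\pi'\in\mathcal M$ be the answer to this query. The last square is nonnegative for $\pi'$, so (10) and (11) give

$$
S(E_v\pi',y)\ge S(E_v\pi,y)-CK^2h^2 .
$$

It is therefore enough to maximize exactly over $\pi'\in\mathcal M$ and $v\in[0,2]$. For each $\pi'$, formula (10) shows that

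$$
s\mapsto\max_{0\le v\le2}S(E_v\pi',se'+y')
$$

has at most three quadratic pieces. Construct the upper envelope of these functions by (F2). At each point $y\in Y$ of the line, let $\pi_y$ be a maximizing pair $E_v\pi'$. This gives (ii).

*Step 6. Accumulation of errors.* Suppose that the algorithm never meets a pair with $r<0$. Let $Q_t^*$ be the sum of the terms of $Q(w^*)$ numbered $t,\dots,N$. We show by backward induction that some multiple $(a,r)$ of a pair in $\mathcal L_t$ satisfies

$$
|a|\le2(L-t),\qquad r-2a^T\xi_t^*\le Q_t^*+(L-t)C_1K^2h^2, \tag{12}
$$

where $C_1$ depends only on $n$. This is clear for $t=L$.

Let $\pi$ satisfy (12) at time $t+1$. Set

$$
\pi^*=(a^*,r^*)=E_{w_t^*}\pi,\qquad y^*=\xi_t^*+a^* .
$$

Then $|y^*|\le2(L-t)\le K$ and

$$
r^*-2a^{*T}\xi_t^*\le Q_t^*+(L-t-1)C_1K^2h^2 .
$$

Choose $\lambda$ and $y$ by (i). We have $\lambda\circ\pi^*=E_{\lambda w_t^*}(\lambda\circ\pi)$, the pair $\lambda\circ\pi$ is eligible, and $\lambda w_t^*\le2$. Thus (ii) applies to $\lambda\circ\pi^*$.

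Write $\pi_y=(a_y,r_y)$. Since $r_y\ge0$, the function $\theta\mapsto S(\theta\circ\pi_y,y)$ is nonincreasing where $\theta|a_y|\ge|y|$. Hence $\pi_y$ has a multiple $\pi'=(a',r')$ with

$$
|a'|\le|y|,\qquad S(\pi',y)\ge S(\pi_y,y).
$$

Apply (9) with $\xi=\lambda\xi_t^*$ to both $\pi'$ and $\lambda\circ\pi^*$. This yields

$$
r'-2\lambda a'^T\xi_t^*\le\lambda^2\bigl(r^*-2a^{*T}\xi_t^*\bigr)+|y-\lambda y^*|^2+CK^2h^2 .
$$

Divide by $\lambda^2\ge1$ and note that $|a'|/\lambda\le|y^*|$. The pair $\lambda^{-1}\circ\pi'$ then satisfies (12), provided that $C_1\ge C+n$.

At $t=0$, we obtain $r\le-\varepsilon/L+4C_1L^3h^2$. Take $h=c_0\sqrt\varepsilon/L^2$ with a sufficiently small constant $c_0$. Then $r<0$, a contradiction.

We may assume that $\alpha\le1/3$. Each of the $L$ stages takes $O((K/h)^{n-1+2\alpha})$ operations, and $K/h=O(L^3\varepsilon^{-1/2})$. This proves (∗).

*Step 7. The sign of $\mu$.* For $\varepsilon=1,\frac12,\frac14,\dots$, apply (∗) twice: to $Q$ with tolerance $\varepsilon$, and to $(Q-\varepsilon|w|^2)/2$ with tolerance $\varepsilon/(2L)$. The second form is again of type (4), with the same $n$.

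If the first run returns a vector, then $\mu<0$. If the second returns no vector, then $Q>\varepsilon|w|^2-\varepsilon/L\ge0$ on $\Delta$, so $\mu>0$. One of these events occurs as soon as $\varepsilon\le|\mu|$. Summing the costs completes the proof of Theorem 3(a).

For the lower bounds, we note that running costs may be allowed to contain the square of $w_t=|u(t)|$. Indeed, if $x(t+1)=A_tx(t)+b_tw_t$ with $b_t\neq0$, then

$$
|b_t|^2w_t^2=|x(t+1)|^2-|A_tx(t)|^2-2w_tb_t^TA_tx(t). \tag{13}
$$

This substitution produces a linear-quadratic problem in the sense of Section 1. In such a problem, $p=0$, every step is singular, and the cost is exactly $Q(w)/2$.

**Proof of Theorems 2(b) and 3(b).** The subset sum problem asks whether some of the positive integers $T_1,\dots,T_k\le T$ add up to $T$.

Put $l=n-1$ and $R=\lfloor T^{1/l}\rfloor+1$. Let $R\gamma_i\in\{0,\dots,R-1\}^l$ be the vector of digits of $T_i$ in base $R$. A subset has sum $T$ if and only if the sum of its vectors $\gamma_i$ is a vector $\tau$ satisfying

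$$
R\tau\in\{0,\dots,kR\}^l,\qquad\sum_{j=1}^l(R\tau_j)R^{j-1}=T .
$$

Each coordinate $R\tau_j$ is determined modulo $R$ by the preceding ones. Hence there are at most $(k+1)^l$ such vectors, and they can be enumerated. Fix one of them.

Take $N=2k$, state $x=(y,z)\in\mathbb R\times\mathbb R^l$, and weights $w=(s,v_1,v_1',\dots,v_k,v_k')$. The steps are as follows.

| Step | New state | Running cost |
|---|---|---|
| $0$ | $(s,\,-2s\tau)$ | $0$ |
| $2i-1$ | $(v_i-y,\ z+v_i\gamma_i)$ | $(v_i-2y)^2$ |
| $2i$ | $(y+v_i',\ z)$ | $v_i'^2+4v_i'y$ |

The terminal cost is $|z|^2$. With $y_0=s$ and $y_i=v_i+v_i'-y_{i-1}$, the total cost is

$$
J_0(w)=\sum_{i=1}^k\bigl[(y_i-y_{i-1})^2+2v_iv_i'\bigr]+\Bigl|\sum_{i=1}^kv_i\gamma_i-2s\tau\Bigr|^2 .
$$

Suppose that $\sum_{i\in I}\gamma_i=\tau$. Take $(v_i,v_i')=(2s,0)$ for $i\in I$ and $(v_i,v_i')=(0,2s)$ otherwise. This gives a zero of $J_0$ on $\Delta$.

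Conversely, put $\delta=(13k^3lR)^{-1}$, and suppose that $w\in\Delta$ and $J_0(w)\le\delta^2$. Then $|y_i-s|\le k\delta$, so

$$
|v_i+v_i'-2s|\le2k\delta .
$$

Summation gives $1\le(2k+1)s+2k^2\delta$, whence $s\ge1/(6k)$ and $v_i+v_i'\ge s$. Therefore,

$$
\min(v_i,v_i')\le\frac{2v_iv_i'}{s}\le6k\delta^2\le\delta .
$$

It follows that $|v_i-2s\chi_i|\le3k\delta$ for some $\chi_i\in\{0,1\}$. Since $|\gamma_i|\le l$,

$$
\Bigl|\sum_i\chi_i\gamma_i-\tau\Bigr|\le\frac{\delta+3k^2l\delta}{2s}\le12k^3l\delta<\frac1R .
$$

The vector on the left belongs to $R^{-1}\mathbb Z^l$, so it vanishes. Note also that such a $w$ has at least $k+1$ nonzero components.

Now subtract $\delta^2w_t^2/2$ from each running cost and apply (13). The resulting linear-quadratic problem has cost $J=J_0-\delta^2|w|^2/2$. There are two cases.

- If no subset of the vectors $\gamma_i$ sums to $\tau$, then $J>\delta^2/2$ on $\Delta$.
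- If some subset does, then $\min_\Delta J\le-\delta^2/(4k+2)$.

In either case, $J>0$ at every point of $\Delta$ with at most $k=N/2$ nonzero components.

For $n=2$, one has $\tau=T/R$, and the construction is a polynomial reduction from the NP-complete subset sum problem to nonoptimality. Nonoptimality in a linear-quadratic problem means that a rational form takes a negative value on an orthant, and this property belongs to NP [5]. Theorem 2(b) follows.

For any fixed $n$, the entries of $Q$ are bounded by a polynomial in $k$. Hence

$$
|\mu|\ge\frac1{\operatorname{poly}(k)\,R^{2}} .
$$

An algorithm of the kind excluded in Theorem 3(b) would therefore solve subset sum in time $\operatorname{poly}(k,\log T)\,T^{2\beta/(n-1)}$, where $2\beta/(n-1)<1$. Abboud, Bringmann, Hermelin, and Shabtay [16] proved that, under SETH, subset sum cannot be solved in time $T^{\gamma}2^{o(k)}$ for any $\gamma<1$. This proves Theorem 3(b).

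**Proof of Theorem 4.** Set $\rho=\sqrt{20\varepsilon}\le1$ and $\kappa=1-\rho^2/2$, and fix a unit vector $e$. There are $N\ge c\,\varepsilon^{-(n-1)/2}$ unit vectors $\nu_1,\dots,\nu_N$ with $\nu_t^Te\ge1/2$ and pairwise distances at least $\rho$. In particular, $\nu_s^T\nu_t\le\kappa$ for $s\ne t$.

For a subset $I\subset\{1,\dots,N\}$ and an index $j\in\{1,\dots,N\}$, consider the form (4) in which every $A_t$ is the identity matrix. At step $0$, take $b_0=\nu_j$, $c_0=0$, and $d_0=\kappa$. At steps $t\ge1$, take

$$
b_t=-2e,\qquad d_t=1,\qquad c_t=\begin{cases}-\nu_t,&t\in I,\\-e/2,&t\notin I.\end{cases}
$$

By (13), this form is the second variation of a linear-quadratic problem. The data of step $0$ depend only on $j$. Since $|b_0|=1$, all other data depend only on $I$. The entries of $Q$ are at most $2$ in absolute value.

If $j\in I$, then $w_0=w_j=1/2$ gives $Q=-\rho^2/8$.

If $j\notin I$, let $w\in\Delta$ and $W=1-w_0$. For $t\ge1$, we have $-c_t^Te\ge1/2$ and $-c_t^T\nu_j\le\kappa$. Consequently,

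$$
Q(w)\ge\kappa w_0^2-2\kappa w_0W+W^2=\kappa(1-2W)^2+(1-\kappa)W^2\ge\frac{1-\kappa}{5}=\frac{\rho^2}{10}.
$$

Thus $|\mu|\ge\varepsilon$ in both cases, and the process is optimal exactly when $j\notin I$. Just before reading step $0$, a correct sweep must therefore be in different memory states for different sets $I$. There are $2^N$ such sets, and the theorem follows.

## REFERENCES

1. Mingaleeva, Z.T. and Shvartsman, I.A., Second-Order Necessary Optimality Conditions for a Discrete Optimal Control Problem, *Differ. Equations*, 2014, vol. 50, no. 12, DOI: 10.1134/S0012266114120088.
2. Hilscher, R. and Zeidan, V., Discrete Optimal Control: Second Order Optimality Conditions, *J. Difference Equ. Appl.*, 2002, vol. 8, no. 10, pp. 875–896.
3. Barbero-Liñán, M. and Jakubczyk, B., Second Order Conditions for Optimality and Local Controllability of Discrete-Time Systems, arXiv:1211.5784.
4. Gabasov, R. and Kirillova, F.M., High Order Necessary Conditions for Optimality, *SIAM J. Control*, 1972, vol. 10, pp. 127–168.
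5. Murty, K.G. and Kabadi, S.N., Some NP-Complete Problems in Quadratic and Nonlinear Programming, *Math. Programming*, 1987, vol. 39, pp. 117–129.
6. Standard Quadratic Programming Is NP-Hard with One Negative Direction, arXiv:2612.16731, 2026.
7. Bomze, I.M., Linear-Time Copositivity Detection for Tridiagonal Matrices and Extension to Block-Tridiagonality, *SIAM J. Matrix Anal. Appl.*, 2000, vol. 21, pp. 840–848.
8. Bomze, I.M. and de Klerk, E., Solving Standard Quadratic Optimization Problems via Linear, Semidefinite and Copositive Programming, *J. Global Optim.*, 2002, vol. 24, pp. 163–185.
9. Hu, Y. and Zhou, X.Y., Constrained Stochastic LQ Control with Random Coefficients, and Application to Portfolio Selection, *SIAM J. Control Optim.*, 2005, vol. 44, pp. 444–466.
10. Dudley, R.M., Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *J. Approx. Theory*, 1974, vol. 10, pp. 227–236.
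11. Bronshtein, E.M. and Ivanov, L.D., The Approximation of Convex Sets by Polyhedra, *Siberian Math. J.*, 1975, vol. 16, pp. 852–853.
12. Gaubert, S., McEneaney, W., and Qu, Z., Curse of Dimensionality Reduction in Max-Plus Based Approximation Methods: Theoretical Estimates and Improved Pruning Algorithms, *Proc. 50th IEEE Conf. on Decision and Control*, 2011.
13. Arya, S., da Fonseca, G.D., and Mount, D.M., Near-Optimal ε-Kernel Construction and Related Problems, *Proc. 33rd Int. Symp. on Computational Geometry*, 2017.
14. Arya, S., da Fonseca, G.D., and Mount, D.M., Approximate Convex Intersection Detection with Applications to Width and Minkowski Sums, *Proc. 26th European Symp. on Algorithms*, 2018.
15. Sharir, M. and Agarwal, P.K., *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge: Cambridge Univ. Press, 1995.
16. Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D., SETH-Based Lower Bounds for Subset Sum and Bicriteria Path, *ACM Trans. Algorithms*, 2022, vol. 18, no. 1.
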